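\documentclass[reqno,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{geometry}
\usepackage{bbm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand\eps{\varepsilon}
\renewcommand\le{\leqslant}
\renewcommand\ge{\geqslant}
\newcommand\E{\operatorname{\mathbb E{}}}
\renewcommand\Pr{\operatorname{\mathbb P{}}}
\newcommand\Var{\operatorname{Var}}
\newcommand\Bin{\operatorname{Bin}}
\newcommand\KL{\operatorname{KL}}
\newcommand\tr{\operatorname{tr}}
\newcommand\diag{\operatorname{diag}}
\newcommand\osc{\operatorname{osc}}
\newcommand\Id{\mathrm{Id}}
\newcommand\one{\mathbf{1}}
\newcommand\tO{\widetilde O}
\newcommand\cE{\mathcal E}
\newcommand\cL{\mathcal L}
\newcommand\cG{\mathcal G}
\newcommand\vv{\mathbf v}
\newcommand{\indic}[1]{\mathbbm{1}_{\{{#1}\}}}

\begin{document}
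\title{Nearly perfect hypergraph matchings via a steered\\ differential equation method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fix $k\ge3$. We show that a fractional matching of a $k$-uniform hypergraph in which every pair of vertices carries weight at most~$\alpha$ can be rounded to a matching with relative loss at most $\alpha^{\min\{1,2/(k-2)\}-o(1)}$, as $\alpha\to0$. In particular, every $D$-regular linear $3$-uniform or $4$-uniform hypergraph on $N$ vertices has a matching that misses at most $ND^{-1+o(1)}$ vertices, and this exponent is optimal. The proof adds feedback to the differential equation method, and combines it with a differential inequality for the entropy of the random greedy matching.
\end{abstract}

\section{Introduction}
Large combinatorial objects are often built by adding random pieces one at a time, and showing that the process follows the solution of a differential equation. Wormald~\cite{Wormald} turned this into a general method. Warnke~\cite{Warnke} isolated its two ingredients: a martingale estimate bounds the random error, and Gronwall's inequality bounds how that error spreads. This description also shows where the method stops. Early errors are never repaired, so the approximation says nothing once the tracked quantities are as small as the initial square-root fluctuations.

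A classical test case is to find a large matching in a $D$-regular $k$-uniform hypergraph on $N$ vertices that is \emph{linear}, meaning that two vertices lie in at most one edge. Both R\"odl's nibble~\cite{Rodl} and the random greedy algorithm~\cite{Spencer,Wormald,BB} leave $o(N)$ vertices uncovered as $D\to\infty$. Alon, Kim and Spencer~\cite{AKS} obtained $ND^{-1/(k-1)+o(1)}$, and asked whether this is tight. Extensions to codegrees at most $D_2$ appear in~\cite{KR,Vu}. For $k\ge4$ and $D\ge\exp(\log^{\Omega(1)}N)$, Kang, K\"uhn, Methuku and Osthus~\cite{KKMO} increased the exponent by $\Theta(k^{-3})$, which for $k=4$ takes it from $1/3$ to $11/32$. Gould and Kelly~\cite{GK} gain more when the higher codegrees decay, but their bound is never below $N\sqrt{D_2/D}$. Much stronger results are known for Latin squares, Steiner triple systems and similar pseudorandom $3$-uniform hypergraphs~\cite{KPSY,Montgomery}.

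In this paper we obtain the exponent $\min\{1,2/(k-2)\}$. It passes the square-root barrier for $k\le5$, and it is optimal for $k\le4$. The next two subsections describe the result and the ideas behind it. Section~\ref{sec:main} contains the precise statements and their proofs, and Section~\ref{sec:final} discusses what remains open. Five auxiliary lemmas are proved in Appendix~\ref{sec:apx}.

\subsection{Flavour of the result}
For regular linear hypergraphs the number of uncovered vertices is at most $ND^{-x+o(1)}$, with the following exponents~$x$.
\begin{center}
\begin{tabular}{l|cccc}
 & $k=3$ & $k=4$ & $k=5$ & $k\ge6$\\ \hline
\cite{AKS,KKMO} & $1/2$ & $11/32$ & $19/74$ & $1/(k-1)+\Theta(k^{-3})$\\
Corollary~\ref{cor:reg} & $1$ & $1$ & $2/3$ & $2/(k-2)$
\end{tabular}
\end{center}
We assume no expansion or pseudorandomness, and no relation between $N$ and $D$. In fact we round an arbitrary fractional matching with small pair weights. This is a quantitative form of Kahn's weighted version~\cite{Kahn} of the nibble theorem.

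\subsection{Motivation: a differential equation with feedback}\label{sec:motivation}
The following discussion is heuristic. Let $B$ be the vertex--edge incidence matrix, and write $BB^{\top}/D=\Id+P$. Let $y(t)$ be the deviation of the density of uncovered vertices from its intended constant value. If every uncovered vertex inserts a random edge through itself at rate one, then
\[ y'=-(\Id+P)y+\text{noise}. \]
The matrix $\Id+P$ can have eigenvalues close to zero, for example when the hypergraph is nearly $k$-partite. Early errors of size $D^{-1/2}$ can then persist. But we are free to change the rates. If we subtract from them a vector $z$ with $Bz=Py$, then the equation becomes
\[ y'=-y+\text{noise}, \]
and all errors contract. This correction is cheap, because the noise itself comes from edges and because $\tr P^2=O(N/D)$.

There is a second obstacle. Below density $D^{-1/(k-1)}$, a typical uncovered vertex lies in no uncovered edge. Inserting an edge then destroys old edges, and the freed vertices have to be absorbed. For this we prove that the vertex set of a random greedy matching has almost the entropy of a binomial random set. Such a set can therefore take in a sparse random set of vertices and release another, almost prescribed, one while keeping a perfect matching. We arrange that most released vertices form edges.

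\section{The rounding theorem}\label{sec:main}
A \emph{fractional matching} of a finite hypergraph $(V,E)$ is a function $w:E\to[0,1]$ with $\sum_{e\ni v}w_e\le1$ for all $v$. It is \emph{perfect} if equality always holds. The \emph{pair weight} of distinct vertices $u,v$ is $P_{uv}:=\sum_{e\supseteq\{u,v\}}w_e$. Put
\[ \gamma:=\min\{1,\,2/(k-2)\}. \]

\begin{theorem}[Rounding]\label{thm:main}
For all $k\ge3$ and $\eps>0$ there is $C$ such that the following holds. If $w$ is a fractional matching of a $k$-uniform hypergraph with all pair weights at most $\alpha\in(0,1]$, then there is a random matching $M$ with
\[ \sum_{e}\bigl|\Pr(e\in M)-w_e\bigr|\;\le\;C\alpha^{\gamma-\eps}\sum_e w_e . \]
In particular, some matching has at least $(1-C\alpha^{\gamma-\eps})\sum_e w_e$ edges.
\end{theorem}

Taking $w_e=1/D$ gives the bounds described above.

\begin{corollary}\label{cor:reg}
Let $k\ge3$ and $\eps>0$. Every $D$-regular $k$-uniform hypergraph on $N$ vertices in which any two vertices lie in at most $D_2$ edges has a matching that misses at most $C(k,\eps)\,N(D_2/D)^{\gamma-\eps}$ vertices.
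\end{corollary}

\begin{remark}
For $k\in\{3,4\}$ the exponent $\gamma=1$ is optimal, already for $D_2=1$. Indeed, the lines of a projective space of even dimension over $\mathbb F_{k-1}$ form a $D$-regular linear hypergraph on $(k-1)D+1\equiv1\pmod k$ points. In a disjoint union of copies, every matching misses at least $N/(kD)$ vertices.
\end{remark}

The main tool concerns the following \emph{coloured greedy process}. Let $w$ be perfect, and let $(\beta_a)$ be a probability distribution on a finite set of colours $a=1,2,\ldots$ At time $t\in[0,1)$ each edge $e$ rings at rate $w_e(1-t)^{-k}$. A ringing edge is added to the matching if all its vertices are uncovered, and it then receives an independent colour with law $(\beta_a)$. Let $\chi_t(v)$ be the colour of the edge covering $v$ at time $t$, with $\chi_t(v)=0$ if there is none. The differential equation method predicts that $\chi_t(v)$ has law $\pi_t$, where $\pi_t(0):=1-t$ and $\pi_t(a):=\beta_at$. We compare the whole configuration with $\mu_t:=\pi_t^{\otimes V}$ in relative entropy.

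\begin{theorem}[Entropy of the greedy matching]\label{thm:ent}
Fix $k\ge3$, $\eps>0$ and $\lambda\in(0,1/4)$, and let $\alpha$ be sufficiently small. Let $w$ be a perfect fractional matching of a $k$-uniform hypergraph on $N$ vertices with pair weights at most $\alpha$. If there are at most $k+1$ colours and all $\beta_a\ge\log^{-3}(1/\alpha)$, then
\[ \KL(\chi_{1-\lambda}\,\|\,\mu_{1-\lambda})\le\alpha^{\gamma-\eps}N . \]
\end{theorem}

\subsection{Conventions and auxiliary lemmas}
\begin{lemma}[Reduction]\label{lem:red}
To prove Theorem~\ref{thm:main}, it suffices to obtain the bound $C\alpha^{\gamma-\eps}N$ when $w$ is perfect and positive, and $k$ divides $N=|V|$.
\end{lemma}

From now on $w$ is perfect and positive. We may assume that $\alpha$ is small, since otherwise the empty matching will do. Fix an odd integer $s\ge\max\{3,2/\eps\}$, and put
\[ \ell:=\log(1/\alpha),\qquad \kappa:=\alpha^{\gamma s/(s+1)}\ge\alpha . \]
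We write $X\lesssim Y$ or $X=\tO(Y)$ if $|X|\le\ell^CY$ for some $C=C(k,s,\lambda)$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on~$k$. \emph{We shall prove both theorems with the bound $\tO(\kappa N)$}, which suffices.

Let $B$ be the incidence matrix and $W:=\diag(w)$, and set $P_{vv}:=0$. Then
\begin{equation}\label{eq:P}
Q:=BWB^\top=\Id+P,\qquad P\one=(k-1)\one,\qquad \sum_uP_{uv}^2\le k\alpha,\qquad \tr P^2\le k\alpha N .
\end{equation}
We write $Q^+$ for the pseudoinverse of $Q$, and $\one_S$ for the indicator vector of $S$. Let $E^+$ consist of $E$ and all singletons $\{v\}$. We extend $B$ to $E^+$, and extend $w$ by zero. For a weighting $y$ of $E^+$ we call $(By)(v)$ the \emph{load} of~$v$. The random subset of $S$ that contains each element independently with probability $r$ is denoted by $\Bin(S,r)$.

A random vector $\xi$ is a \emph{$y$-noise} if $\E\xi=0$ and $\diag(y)-\E\xi\xi^\top$ is positive semidefinite. We use two standard facts.
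\begin{itemize}
\item A centred vector is a $y$-noise if the absolute row sums of its covariance matrix are at most $y$.
\item A sum of $n$ arbitrarily dependent noises with parameters $y_1,\ldots,y_n$ is an $n(y_1+\dots+y_n)$-noise.
\end{itemize}

The next lemma is a form of Spencer's branching argument~\cite{Spencer}. It holds for any colour distribution.

\begin{lemma}[Local independence]\label{lem:local}
Let $t\le1-\lambda$.
\begin{enumerate}
\item[(a)] For every $S\subseteq V$, the law of $\chi_t|_S$ is within total variation distance $\tO(|S|^2\alpha)$ of $\pi_t^{\otimes S}$.
\item[(b)] If each event $A_e$ is determined by $\chi_t|_e$, then $\bigl(w_e(\mathbbm 1_{A_e}-\Pr(A_e))\bigr)_{e}$ is an $\tO(1)w$-noise. The centred indicator vector of a colour class is an $\tO(1)\one$-noise.
\item[(c)] The indicator vector $m$ of the matching at time $t$ satisfies $\E m_e=(t+\tO(\alpha))w_e$, and $m-\E m$ is an $\tO(1)w$-noise.
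\end{enumerate}
\end{lemma}

Here is a consequence. Fix $v$. For each $e\ni v$, let $0\le X_e\lesssim1$ be determined by $\chi_t$ on $e\setminus\{v\}$ and by independent auxiliary randomness at these vertices. Suppose that $X_e$ has mean one when $\chi_t$ is replaced by a sample of $\mu_t$. Pairs of edges through $v$ that share another vertex have total weight at most $k\alpha$, so (a) gives
\begin{equation}\label{eq:deg}
\E\Bigl(\sum_{e\ni v}w_eX_e-1\Bigr)^2\lesssim\alpha .
\end{equation}

We also need random paths with $s$ edges. Start from any vertex, with weight one. Then repeat $s$ times: choose an edge $e$ through the last vertex with probability $w_e$, and append its other vertices in uniformly random order. This defines a weight $\rho(\vv)$ on tuples $\vv$ with $s(k-1)+1$ positions. A position is \emph{outer} if it belongs to exactly one of the $s$ edges.

\begin{lemma}[Paths]\label{lem:path}
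\begin{enumerate}
\item[(a)] The tuples with a prescribed vertex in a prescribed position have weight $1$, and those among them with a repeated vertex have weight $\tO(\alpha)$. The tuples with prescribed vertices in two positions have weight at most~$\alpha$. The tuples whose $j$th edge is $e$ have weight $kw_e$.
\item[(b)] The outer positions can be partitioned into $J_1,J_2$ with $|J_1|>|J_2|$ so that, for every non-empty $J\subseteq J_1$ or $J\subseteq J_2$, the tuples with prescribed vertices in all positions of $J$ have weight at most $\kappa^{|J|-1}$.
\end{enumerate}
\end{lemma}

The last two lemmas are a single nibble with equalizing coin flips, and a one-sided form of Marton's coupling~\cite{Marton}.

\begin{lemma}[Sampling]\label{lem:sample}
Let $y\ge0$ be a weighting of $E^+$ with all loads at most $\eta\le1/(8k)$. Suppose that each of $V_1,\ldots,V_k\subseteq V$ meets every member of the support of $y$ at most once, and that $(1+2k\eta)By\le r\le1$ on these sets. Then there are a random matching $F\subseteq E^+$ and random sets $Z_j\supseteq V(F)\cap V_j$ such that $\one_F-y$ is an $O(1)y$-noise and each $Z_j$ has law $\Bin(V_j,r)$.
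\end{lemma}

\begin{lemma}[Domination]\label{lem:dom}
Let $r,\lambda\in(0,1)$. Every random subset $Y$ of a finite set $S$ can be coupled with $Z\sim\Bin(S,(1-\lambda)r)$ so that $\E|Z\setminus Y|\le\lambda^{-1}\KL(Y\,\|\,\Bin(S,r))$.
\end{lemma}

\subsection{Proof of the entropy estimate}\label{sec:ent}
We track relative entropy along the predicted trajectory, as in Yau's method~\cite{Yau}. The key step compares the two halves $J_1,J_2$ of a long path. Long chains of constraints split into two halves were used for locally correctable codes by Kothari and Manohar~\cite{KM}; see also the covering argument of Alrabiah and Guruswami~\cite{AG}.

For a function $h$ of a configuration, $h^{S\to a}$ is obtained by setting all coordinates in $S$ to $a$. Integration is written $\mu[\cdot]$. For $t\in[1/2,1-\lambda]$ let $f$ be the density of $\chi_t$ with respect to $\mu_t$, and put
\[ K(t):=\mu_t[f\log f],\qquad \cE(t):=\sum_e\sum_{a\ne0}w_e\,\mu_t\Bigl[\bigl(\sqrt{f^{e\to a}}-\sqrt{f^{e\to0}}\bigr)^2\Bigr]. \]

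We shall also \emph{blur} $\chi_t$: each coordinate is independently, with probability $\theta\in[\kappa,1/2]$, resampled from a law $\pi^*$ whose masses are all $\gtrsim1$. Call the result $\psi$, and let $\hat\mu$ be the product law obtained by blurring $\mu_t$. In both of our applications all one-site masses of $\hat\mu$ are $\gtrsim1$. Let $h$ be the density of $\psi$ with respect to $\hat\mu$, and set
\[ g:=\log h,\qquad \osc_v:=\max_{a,a'}|g^{v\to a}-g^{v\to a'}|,\qquad I:=\sum_v\E\osc_v(\psi)^2 . \]
Changing one coordinate changes a blurred probability by a factor of at most $1/(\theta\min\pi^*)$, so $\osc_v\lesssim1$. When $|\log(x/y)|\lesssim1$, the quantities $(\sqrt x-\sqrt y)^2$, $(x-y)\log(x/y)$ and $\max\{x,y\}\log^2(x/y)$ are within factors $\tO(1)$ of each other. Together with the triangle inequality for $|\sqrt x-\sqrt y|$, this yields
\begin{equation}\label{eq:Ia}
I\lesssim\sum_{a\ne0}I_a,\qquad\text{where}\quad I_a:=\sum_v\hat\mu\bigl[(h^{v\to a}-h^{v\to0})(g^{v\to a}-g^{v\to0})\bigr].
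\end{equation}
If the law of $\psi$ and $\hat\mu$ evolve under the same jump rates $G$, then their relative entropy has derivative $-\sum_{x\ne y}\hat\mu(x)G(x,y)\phi(h(x),h(y))$, where
\begin{equation}\label{eq:phi}
(\sqrt x-\sqrt y)^2\;\le\;\phi(x,y):=x\log(x/y)-x+y\;\le\;(x-y)\log(x/y).
\end{equation}
Hence the following holds.
\begin{itemize}
\item[$(*)$] If the sites jump independently, with all rates between distinct values both $\gtrsim1$ and $\lesssim1$, then the relative entropy decreases at a rate that is both $\gtrsim I$ and $\lesssim I$.
\end{itemize}
Let $K_\theta(t):=\KL(\psi\,\|\,\mu_t)$ for the choice $\pi^*=\pi_t$.

\paragraph{Step 1: entropy production.}
Differentiating $K$ gives
\[ K'(t)=\sum_{e}\sum_{a\ne0}\beta_aw_e\,\mu_t\bigl[f^{e\to0}\log(f^{e\to a}/f^{e\to0})\bigr]-\E\bigl[(\partial_t\log\mu_t)(\chi_t)\bigr]. \]
By Lemma~\ref{lem:local}(a), the last term is $\tO(\alpha N)$, and $\mu_t[f^{e\to a}]=\Pr(\chi_t|_e\equiv a)/\pi_t(a)^k=1+\tO(\alpha)$ for every $a$, including $a=0$. The first inequality in~\eqref{eq:phi} therefore gives
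\begin{equation}\label{eq:step1}
K'(t)\le-\ell^{-3}\cE(t)+\tO(\alpha N).
\end{equation}

\paragraph{Step 2: light blurring.}
Fix $t\in[1/2,1-\lambda]$, drop it from the notation, and take $\pi^*=\pi$. We claim that, uniformly in $\theta\in[\kappa,1/2]$,
\begin{equation}\label{eq:key}
I\lesssim\cE+\kappa N/\theta .
\end{equation}
All sums over $\vv$ below are over tuples without repeated vertices. Fix a colour $a$. Let $\sigma$ be the pattern that equals $a$ on the positions of the odd-numbered edges, and $0$ elsewhere. Define $\sigma'$ in the same way from the even-numbered edges. Write $\tau^J$ for the pattern $\tau$ with $0$ and $a$ swapped on $J$. The patterns $\sigma,\sigma'$ differ exactly on the outer positions, so $\sigma^{J_1}=(\sigma')^{J_2}$ and $\sigma^{J_2}=(\sigma')^{J_1}$.

Given $\vv$, let $g_\tau$ be $g$ with its coordinates on $\vv$ set to $\tau$, and define $f_\tau$ likewise. For a function $u$ of the coordinates outside $\vv$, put
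\[ \nu_\tau[u]:=\E\bigl[\indic{\chi|_\vv=\tau}\,u(\psi)\bigr]\Big/\prod_j\pi(\tau_j). \]
For $J\in\{J_1,J_2\}$ define
\[ \Lambda_J:=\sum_\vv\rho(\vv)\sum_{\varsigma\in\{\sigma,\sigma'\}}\nu_\varsigma[g_\varsigma-g_{\varsigma^J}]. \]
Then
\begin{equation}\label{eq:diff}
\Lambda_{J_1}-\Lambda_{J_2}=\sum_\vv\rho(\vv)\,(\nu_\sigma-\nu_{\sigma'})[u_\vv],\qquad\text{where}\quad u_\vv:=g_{\sigma^{J_2}}-g_{\sigma^{J_1}} .
\end{equation}

We first evaluate $\Lambda_J$ by swapping one position at a time. Fix $\varsigma\in\{\sigma,\sigma'\}$ and $i\in J$, and let $\tau:=\varsigma^{\{j\in J:\,j<i\}}$. Let $\bar\pi$ be the joint law of a sample of $\pi$ and its blurred value, and put
\[ X_\vv:=\prod_{j\ne i}\frac{\indic{\chi(v_j)=\varsigma_j,\ \psi(v_j)=\tau_j}}{\bar\pi(\varsigma_j,\tau_j)},\qquad L_v:=\sum_{\vv:\,v_i=v}\rho(\vv)X_\vv . \]
Blurring acts independently on the coordinates. So for every function $\Phi$ we have
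\begin{equation}\label{eq:tele}
\sum_\vv\rho(\vv)\,\nu_\varsigma\bigl[\Phi(g_\tau-g_{\tau^{\{i\}}})\bigr]
=\sum_v\E\Bigl[\frac{\indic{\chi(v)=\varsigma_i}}{\pi(\varsigma_i)}\,\Phi\bigl(\pm(g^{v\to a}-g^{v\to0})(\psi)\bigr)\,L_v\Bigr],
\end{equation}
with the sign $+$ exactly when $\varsigma_i=a$.

By Lemma~\ref{lem:local}(a) we have $\E X_\vv=1+\tO(\alpha)$, and $\E X_\vv X_{\vv'}=1+\tO(\alpha)$ if $\vv,\vv'$ share only $v$. If they share more, then $\E X_\vv X_{\vv'}\lesssim\theta^{-n}$, where $n$ counts the positions $j$ with $\tau_j\ne\varsigma_j$ and $v'_j\in\vv$. Given $\vv$, Lemma~\ref{lem:path} bounds the weight of these $\vv'$ by $\tO(\kappa^n)$ for $n\ge1$, and by $\tO(\alpha)$ for $n=0$. Since $\theta\ge\kappa$, we obtain
\begin{equation}\label{eq:Lv}
\sum_v\E(L_v-1)^2\lesssim U:=\kappa N/\theta .
\end{equation}

Take $\Phi(x)=x$ in~\eqref{eq:tele}. By Cauchy--Schwarz, replacing $L_v$ by $1$ costs $\tO(\sqrt{IU})$. After this replacement, the terms for $\sigma$ and $\sigma'$ at position $i$ add up to
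\[ \sum_v\E\Bigl[\Bigl(\frac{\indic{\chi(v)=a}}{\pi(a)}-\frac{\indic{\chi(v)=0}}{\pi(0)}\Bigr)(g^{v\to a}-g^{v\to0})(\psi)\Bigr]=\frac{I_a}{1-\theta}. \]
The equality holds because replacing $\chi(v)$ by $\psi(v)$ multiplies the left side by $1-\theta$ and turns it into $I_a$. Hence
\begin{equation}\label{eq:Lambda}
\Lambda_J=|J|\,I_a/(1-\theta)+\tO(\sqrt{IU}).
\end{equation}

Next we bound the right side of~\eqref{eq:diff}. For either choice of $\varsigma$ we have $\pm u_\vv=(g_\varsigma-g_{\varsigma^{J_1}})-(g_\varsigma-g_{\varsigma^{J_2}})$. So~\eqref{eq:tele} with $\Phi(x)=x^2$, together with~\eqref{eq:Lv} and $\osc_v\lesssim1$, gives
\[ \sum_\vv\rho(\vv)\,(\nu_\sigma+\nu_{\sigma'})[u_\vv^2]\lesssim I+\sqrt{IU}\lesssim I+U . \]
The measure $\nu_\varsigma$ is obtained by blurring the measure with density $f_\varsigma$, and blurring does not increase the Hellinger distance. By Cauchy--Schwarz,
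\[ \bigl((\nu_\sigma-\nu_{\sigma'})[u_\vv]\bigr)^2\le2\,\mu\bigl[(\sqrt{f_\sigma}-\sqrt{f_{\sigma'}})^2\bigr]\cdot(\nu_\sigma+\nu_{\sigma'})[u_\vv^2]. \]
We can pass from $\sigma$ to $\sigma'$ by clearing the odd edges one at a time and then filling the even ones. Fixing the values on the rest of the path costs a factor $\tO(1)$. So the triangle inequality and Lemma~\ref{lem:path}(a) give
\[ \sum_\vv\rho(\vv)\,\mu\bigl[(\sqrt{f_\sigma}-\sqrt{f_{\sigma'}})^2\bigr]\lesssim\cE. \]
Thus~\eqref{eq:diff} is $\tO(\sqrt{\cE(I+U)})$. Since $|J_1|>|J_2|$, it follows from~\eqref{eq:Ia} and~\eqref{eq:Lambda} that $I\lesssim\sqrt{IU}+\sqrt{\cE(I+U)}$. This proves~\eqref{eq:key}.

By the chain rule, $K-K_\kappa$ is at most the mean of $-\log\prod_v\bar\pi(\chi(v)\mid\psi(v))$ for $\theta=\kappa$. An unchanged coordinate contributes at most $2\kappa$ and a changed one contributes $\tO(1)$, so $K-K_\kappa\lesssim\kappa N$. Increasing $\theta$ amounts to resampling every site at rate $1/(1-\theta)$, so $-\partial_\theta K_\theta\lesssim I$ by $(*)$. Integrating~\eqref{eq:key}, we find a constant $C_*$ such that, for all $\theta_0\in[\kappa,1/2]$,
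\begin{equation}\label{eq:step2}
K(t)\le K_{\theta_0}(t)+\ell^{C_*}\bigl(\theta_0\,\cE(t)+\kappa N\bigr).
\end{equation}

\paragraph{Step 3: heavy blurring.}
Let $\theta_0:=\ell^{-C_*-5}$. We show that, for every $t^*\in[1/2,1-\lambda]$,
\begin{equation}\label{eq:step3}
K_{\theta_0}(t^*)\lesssim\alpha N .
\end{equation}
For $0\le t\le t^*$, blur $\chi_t$ using $\pi^*:=\pi_{t^*}$ and $\theta=\theta(t):=\theta_0e^{3(t-t^*)}\gtrsim1$. Then $\hat K(t):=\KL(\psi\,\|\,\hat\mu)$ satisfies $\hat K(0)=0$ and $\hat K(t^*)=K_{\theta_0}(t^*)$.

Suppose first that, at time $t$, each site of $\chi_t$ evolved on its own, under the generator $\cL$ whose only jumps are $0\to a$ at rate $\beta_a/(1-t)$. Note that $\pi_t'=\pi_t\cL$. View $\pi^*$ as a row vector. The blurring kernel $A:=(1-\theta)\Id+\theta\one\pi^*$ satisfies $\cL A+A'=A\cG$, where
\[ \cG:=\cL-\theta\,\one\pi^*\cL+\frac{3\theta}{1-\theta}(\one\pi^*-\Id). \]
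Since $\pi^*\cL\le2\pi^*$, the off-diagonal entries of $\cG$ are at least $\theta\min\pi^*\gtrsim1$. Both $\psi$ and $\hat\mu$ would therefore evolve site by site under the generator $\cG$. By $(*)$, $\hat K$ would decrease at a rate $\gtrsim I$.

The time derivative of the law of $\psi$ enters $\hat K'$ only through its integral against $g$. In the true process whole edges are coloured. Order $V$, and colour the vertices of an edge one at a time. The true value of $\hat K'$ then exceeds the value just considered by
\[ \frac{1-\theta}{1-t}\sum_v\sum_{a\ne0}\beta_a\E\bigl[\indic{\chi_t(v)=0}\,(g^{v\to a}-g^{v\to0})(\psi)\,(L_{v,a}-1)\bigr], \]
where
\[ L_{v,a}:=\sum_{e\ni v}w_e\prod_{u\in e\setminus\{v\}}\frac{\indic{\chi_t(u)=0}}{1-t}\prod_{u\in e:\,u<v}\frac{A(a,\psi(u))}{A(0,\psi(u))}. \]
By~\eqref{eq:deg} and Cauchy--Schwarz, this excess is $\tO(\sqrt{I\alpha N})$. So $\hat K'\le-\ell^{-C}I+\ell^C\sqrt{I\alpha N}\le\ell^{3C}\alpha N$ for some $C$, which proves~\eqref{eq:step3}.

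\paragraph{Step 4: Gronwall's inequality.}
By~\eqref{eq:step2} and~\eqref{eq:step3} we have $K\le\ell^{-5}\cE+\tO(\kappa N)$. Inserting this in~\eqref{eq:step1} gives
\[ K'(t)\le-\ell^2K(t)+\tO(\kappa N)\qquad\text{for }1/2\le t\le1-\lambda . \]
Trivially $K(1/2)\lesssim N$. Hence $K(1-\lambda)\lesssim e^{-\ell^2/4}N+\kappa N\lesssim\kappa N$, which proves Theorem~\ref{thm:ent}. \qed

\subsection{Proof of the rounding theorem: the probabilistic part}\label{sec:prob}
Assume that $k\mid N$. We choose large constants $C_0,C_1$ and then a small constant $\lambda$, all depending only on $k$. Let $T:=\lceil2\ell/\lambda\rceil$.

We construct random matchings $M_0,\ldots,M_T\subseteq E^+$. Their singletons represent vertices that we give up on. Write $m_i:=\one_{M_i}$, and let $\omega_i:=\one-Bm_i$ be the indicator vector of the uncovered vertices. A random vector is \emph{negligible} if its expected $\ell^1$-norm is $\tO(\kappa N)$.

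\paragraph{The trajectory.}
The intended density of uncovered vertices is $q_i$, where $q_0:=\lambda$. Given $q=q_i$, define the following numbers, whose index $i$ we usually omit:
\begin{gather*}
c:=k\lambda q,\qquad b:=q+1/T,\qquad p:=(1+C_0\lambda)\lambda q,\qquad c^+:=k(k-1)(1-C_1\lambda)p,\\
c^-:=k^2p(1-p)^{k-1}+k(k-1)\sum_{n=2}^k\binom knp^n(1-p)^{k-n},\qquad \varphi:=1-\lambda-c^- .
\end{gather*}
Put
\begin{equation}\label{eq:q}
q_{i+1}:=\varphi q+c^--c-c^+ .
\end{equation}
Since $c^-=(k+O(\lambda))c$ and $c^+=(k-1+O(\lambda))c$, we have $q_{i+1}=(1-\lambda+O(\lambda^2))q_i$. Consequently
\begin{equation}\label{eq:qfacts}
\varphi_i^2\le q_{i+1}/q_i\le1-\lambda/2,\qquad q_T\le\alpha,\qquad b_i\le2\lambda,\qquad\sum_{i<T}b_i\le3 .
\end{equation}

Let $M_0$ be the greedy matching at time $1-\lambda$.

\begin{lemma}[Steering]\label{lem:step}
Suppose that before each step $i<T$ we choose, as a function of the history, a weighting $x_i\ge0$ of $E^+$ such that
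\begin{equation}\label{eq:x}
x_i\le w\ \text{ on }E\qquad\text{and}\qquad Bx_i=c_i\one+\lambda\omega_i .
\end{equation}
Then the matchings $M_{i+1}$ can be generated so that
\begin{gather}
\omega_{i+1}-q_{i+1}\one=\varphi_i(\omega_i-q_i\one)+B\xi_i+\zeta_i,\label{eq:rec}\\
\bigl\|\E m_{i+1}-(1-c_i^-)\E m_i-\E x_i-c_i^+w\bigr\|_1\lesssim\kappa N,\label{eq:mean}
\end{gather}
where $\zeta_i$ is negligible and $\xi_i$ is an $\tO(1)(q_iw+q_i\E m_i+\E x_i)$-noise. Both $\xi_i$ and $\zeta_i$ are determined by the history after step $i$.
\end{lemma}

\begin{proof}
At the outset, each edge of $M_0$ independently receives at most one label $(i,j,l)$, where $i<T$, $1\le j\le k$ and $2\le l\le k$. The label $(i,j,l)$ has probability $b_i/(4k^2)$, which is possible by~\eqref{eq:qfacts}. These edges will form the reservoirs of step $i$.

We shall twice \emph{trim} a weighting, that is, decrease it until its loads obey given caps. The weight lost is at most the total excess of the loads over the caps. We bound this excess using $(y-a)_+\le y^2/a$ for $a>0$. Step $i$ consists of three operations.

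\medskip\noindent\emph{Operation 1: insert edges with mean $x=x_i$.}
Condition on the history. Partition $V$ into \emph{blocks} of size $k$, by taking the $k$-edges of $M_i$ and grouping the other vertices arbitrarily. Each block independently receives one role:
\begin{itemize}
\item type $j$, with probability $b/k$ for each $1\le j\le k$; the block is then also ordered uniformly at random;
\item type $(j,l,U)$, with probability $p^{|U|}(1-p)^{k-|U|}$ for each $j,l$ as above and each subset $U$ of the block with $|U|\ge2$;
\item otherwise it is \emph{idle}.
\end{itemize}
The probability of not being idle lies in $[b,2b]$. Let $V_j$ be the set of first vertices of the blocks of type~$j$.

Discard the edges that meet a block twice; their $x$-weight is at most $k\alpha N$. Call a remaining $e\in E^+$ \emph{eligible} if its uncovered vertices lie in idle blocks and its covered vertices lie in distinct sets $V_j$. This has probability $\gtrsim1$. Put
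\[ y_e:=x_e\indic{e\text{ eligible}}/\Pr(e\text{ eligible}). \]
Entries of $y$ whose edges meet no common block are independent, so $y-\E y$ is an $\tO(1)x$-noise.

Condition on the role of the block of $v$. By symmetry between the types, the mean load $(By)(v)$ is at most $kc/b$ if $v\in V_j$. It is at most $2(c+\lambda)\le4\lambda$ if $v$ is uncovered and idle, and the load vanishes in all other cases. Its variance is $\tO(\alpha)(Bx)(v)$, since $x\le w$ on $E$. So trimming $y$ to the caps $(1+\lambda)kc/b=O(\lambda)$ and $5\lambda$ changes it by a negligible vector.

Apply Lemma~\ref{lem:sample} to the trimmed weighting, with $\eta=O(\lambda)$ and
\[ r:=k^2p(1-p)^{k-1}/b=(1+C_0\lambda)(1-p)^{k-1}kc/b . \]
This is allowed when $C_0$ is large. We obtain a matching $F$ and sets $Z_j$. \emph{Open} each block of type $j$ whose first vertex is in $Z_j$, and each block of a type $(j,l,U)$. Delete the set $X$ of all members of $M_i$ inside opened blocks, and add $F$. The result is a matching.

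Every block is opened with probability $c^-$. For each fixed $j$, different blocks are opened as type $j$ independently, and the same holds for the types $(j,l,U)$ taken together. Hence
\begin{equation}\label{eq:op1}
\one_F=x+\text{noise}+\text{negligible},\qquad \one_X=c^-m_i+\text{noise},
\end{equation}
where, after averaging over the history, the noises have parameters $\tO(1)\E x_i$ and $\tO(q)\E m_i$.

Let $Y_{j,l}$ consist of the $l$th vertices of the opened blocks of type $j$, and of the sets $U$ from the blocks of type $(j,l,U)$. These sets are pairwise disjoint and are now uncovered. For fixed $j,l$, the pairs (role, intersection with $Y_{j,l}$) are independent over the blocks. A given singleton occurs as the intersection with probability $br/k^2=p(1-p)^{k-1}$. So each $Y_{j,l}$ has law exactly $\Bin(V,p)$, given the history.

\medskip\noindent\emph{Operation 2: choose edges across the reservoirs.}
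We no longer condition on the history. Let $R^-_{j,l}$ be the union of the edges of $M_0$ with label $(i,j,l)$ that were idle in all earlier steps. Let $R_{j,l}$ be the union of those that are also idle in step $i$. The latter edges still belong to the matching.

Roles are chosen independently, with deterministic probabilities. So these sets are unions of classes in an independent colouring of the edges of $M_0$, and Lemma~\ref{lem:local} applies to them. Let $\delta^-$ and $\delta$ be their densities under the corresponding law $\pi_{1-\lambda}$. By~\eqref{eq:qfacts},
\[ \delta,\ \delta^-=\Theta(b)\qquad\text{and}\qquad\delta^--\delta=\Theta(b^2). \]
In particular $p/\delta=O(\lambda)$. Put
\[ r_0:=(1-C_1\lambda)\frac p\delta,\qquad r_*:=\frac{p(1-\delta^-)}{p(1-\delta^-)+\delta}=(1-O(\lambda))\frac p\delta . \]

Fix $l$, and define a new weighting of $E$ by
\[ y_e:=\frac{r_0\,w_e}{(k-1)!\,\delta^{k-1}}\,\indic{e\text{ meets each of }R_{1,l},\ldots,R_{k,l}}. \]
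By Lemma~\ref{lem:local}, $\E y_e=(1+\tO(\alpha))kr_0\delta w_e$, and $y-\E y$ is an $\tO(q)w$-noise. By~\eqref{eq:deg}, trimming to the cap $(1+\lambda)r_0$ changes $y$ by a negligible vector.

Given everything so far, apply Lemma~\ref{lem:sample} to the trimmed weighting and the sets $R_{j,l}$, with $r=(1-\lambda)r_*$. This is allowed when $C_1$ is large. We obtain a matching $F_l$ and sets $Z_{j,l}\supseteq V(F_l)\cap R_{j,l}$. Since $(k-1)kr_0\delta=c^+$, we have
\begin{equation}\label{eq:op2}
\sum_l\one_{F_l}=c^+w+\text{noise}+\text{negligible},
\end{equation}
with noise parameter $\tO(q)w$.

\medskip\noindent\emph{Operation 3: trade vertices with the reservoirs.}
Fix $j,l$. Write $R:=R_{j,l}$, $Y:=Y_{j,l}\setminus R^-_{j,l}$ and $S:=R\cup Y$, and let $M_R$ be the matching on $R$. The set $R^-_{j,l}$ is a union of blocks. Hence, given $R^-_{j,l}$ and $R$, the set $Y$ has law $\Bin(V\setminus R^-_{j,l},p)$. This has two consequences.

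First, the centred indicator vector of $Y$ is an $\tO(q)\one$-noise, by Lemma~\ref{lem:local}(b). Second, we may apply the bound $\tO(\kappa N)$ from Section~\ref{sec:ent} to the three colours `in $R$', `in $R^-_{j,l}\setminus R$' and `other'. By the data processing inequality, $(R,Y)$ has relative entropy $\tO(\kappa N)$ with respect to a product law. Under this product law, $Y$ given $S$ is $\Bin(S,r_*)$.

Let $\Pi$ be the orthogonal projection onto the eigenspaces of $Q$ with eigenvalue at most $1/2$, and let $u_1,\ldots,u_d$ be an orthonormal basis of its range. By~\eqref{eq:P} we have $d\le4k\alpha N$. Define
\[ \Theta_Y:=\bigl(\lfloor\langle u_n,\one_Y\rangle/\alpha\rfloor\bigr)_{n\le d}. \]
Each coordinate is an integer with variance $\tO(\alpha^{-2})$, so $\Theta_Y$ has entropy $\tO(\alpha N)$. The chain rule now gives
\begin{equation}\label{eq:post}
\E\,\KL\bigl(\text{law of }Y\text{ given }(S,\Theta_Y)\,\big\|\,\Bin(S,r_*)\bigr)\lesssim\kappa N .
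\end{equation}

Add independent random vertices of $Y$ to $Z_{j,l}$ to get a set $Z$ whose law, given $(S,\Theta_Y)$, is $\Bin(S,(1-\lambda)r_*)$. Apply Lemma~\ref{lem:dom} conditionally on $(S,\Theta_Y)$, and sample from the resulting coupling given $Z$. This produces a pair $(M',Y')$ that has the same conditional law as $(M_R,Y)$ given $(S,\Theta_Y)$, and by~\eqref{eq:post} it satisfies $\E|Z\setminus Y'|\lesssim\kappa N$. In particular, $M'$ is a perfect matching of $S\setminus Y'$, and $\Theta_{Y'}=\Theta_Y$.

Replace $M_R$ by $M'$. We can do this for all $j,l$, because the sets $S$ are pairwise disjoint. Finally, add those edges of the matchings $F_l$ whose vertices are all uncovered. In expectation only $\tO(\kappa N)$ of their edges are omitted. This defines $M_{i+1}$.

\medskip\noindent\emph{The effect of the step.}
A trade does not change the mean of the matching, since $M'$ and $M_R$ have the same law. So~\eqref{eq:op1} and~\eqref{eq:op2} give~\eqref{eq:mean}.

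A trade adds $u:=\one_{Y'}-\one_Y$ to the indicator vector of the uncovered vertices. As $Y'$ and $Y$ have the same law, $u$ is an $\tO(q)\one$-noise. Since $\Theta_{Y'}=\Theta_Y$, we have $\|\Pi u\|_1\le\alpha\sqrt{dN}\le\alpha N$. Moreover $(\Id-\Pi)u=BHu$ for $H:=WB^\top Q^+(\Id-\Pi)$. The matrix $H^\top W^{-1}H=Q^+(\Id-\Pi)$ has norm at most $2$, so $Hu$ is an $\tO(q)w$-noise. Together with~\eqref{eq:x}, \eqref{eq:op1} and~\eqref{eq:op2}, this gives
\[ \omega_{i+1}=\omega_i+c^-(\one-\omega_i)-(c\one+\lambda\omega_i)-c^+\one+B\xi_i+\zeta_i, \]
with $\xi_i,\zeta_i$ as claimed. By~\eqref{eq:q}, this is~\eqref{eq:rec}.
\end{proof}

\subsection{Proof of the rounding theorem: the feedback}\label{sec:feedback}
Condition~\eqref{eq:x} can always be met by using singletons. The task is to meet it while putting very little weight on them. The next lemma supplies the correction $z$ from Section~\ref{sec:motivation}.

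\begin{lemma}[Feedback]\label{lem:feedback}
Let $A,q>0$, and let $\Xi$ be an $(Aw+u)$-noise on $E^+$, where $u\ge0$. Then there is a weighting $z=z(\Xi)$ of $E$ with $|z|\le qw$ and
\[ \E\|PB\Xi-Bz\|_1+\|\E z\|_1=O\Bigl(\alpha NA/q+\sqrt{\alpha N\|u\|_1}\Bigr). \]
\end{lemma}
\begin{proof}
Write $\Xi=\Xi'+\Xi''$, where $\Xi'$ keeps the coordinates $e\in E$ with $u_e\le Aw_e$. Then $\Xi'$ is a $2Aw$-noise, and $\Xi''$ is a $2u$-noise. By~\eqref{eq:P},
\[ \bigl(\E\|PB\Xi''\|_1\bigr)^2\le N\E\|PB\Xi''\|_2^2\le2N\sum_eu_e\|P\one_e\|_2^2=O(\alpha N\|u\|_1). \]
Put $z^0:=WB^\top Q^+PB\Xi'$. The vector $B\Xi'$ lies in the range of $Q$, and $P$ commutes with $Q$. Hence $Bz^0=PB\Xi'$, and
\[ \E\sum_e(z^0_e)^2/w_e=\E\langle PB\Xi',Q^+PB\Xi'\rangle\le2A\tr(PQ^+PQ)\le2Ak\alpha N . \]
Let $z_e$ be the point of $[-qw_e,qw_e]$ nearest to $z^0_e$. Then $|z_e-z^0_e|\le(z^0_e)^2/(qw_e)$, so $\E\|z-z^0\|_1\le2Ak\alpha N/q$. Since $\E z^0=0$, the lemma follows.
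\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We choose the weightings $x_i$ recursively. Let $\Xi_0:=\E m_0-m_0$ and $\Xi_{i+1}:=\varphi_i\Xi_i+\xi_i$. By Lemma~\ref{lem:local}(c), \eqref{eq:rec} and $T\lesssim1$, we have
\begin{equation}\label{eq:omega}
\omega_i-q_i\one=B\Xi_i+\text{negligible}
\end{equation}
uniformly in $i$, whatever our earlier choices were. Define the deterministic vectors
\[ e_i:=\E m_i-(1-q_i)w,\qquad e'_i:=\E x_i-(k+1)\lambda q_iw . \]
Now $\Xi_i$ is a sum of at most $T+1$ noises, and $\varphi_j^2\le q_{j+1}/q_j$ by~\eqref{eq:qfacts}. So for some constant $C$, the vector $\Xi_i$ is a noise with parameter
\[ \ell^Cq_iw+u_i,\qquad\text{where}\quad u_i:=\ell^C\sum_{j<i}(|e_j|+|e'_j|). \]
Let $z_i$ be given by Lemma~\ref{lem:feedback} with $q=q_i$, and set
\[ \tilde x_i:=\lambda\bigl(q_iw+WB^\top\omega_i-z_i\bigr). \]
Then $0\le\tilde x_i\le(k+2)\lambda w\le w$. By~\eqref{eq:P},
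\[ B\tilde x_i=c_i\one+\lambda\omega_i+\lambda r_i,\qquad\text{where}\quad r_i:=P(\omega_i-q_i\one)-Bz_i . \]
Trim $\tilde x_i$ to the caps $c_i\one+\lambda\omega_i$, and then put weight on singletons until every cap is attained. The resulting $x_i$ satisfies~\eqref{eq:x}, and $\|x_i-\tilde x_i\|_1=O(\|r_i\|_1)$. This completes the definition of the process.

Let $\Delta$ be the largest of all the norms $\|e_i\|_1$ and $\|e'_i\|_1$. Then $\|u_i\|_1\lesssim\Delta$, so~\eqref{eq:omega} and Lemma~\ref{lem:feedback} give
\[ \E\|r_i\|_1+\|\E z_i\|_1\lesssim\kappa N+\sqrt{\alpha N\Delta}. \]
Also $\|\E\omega_i-q_i\one\|_1\lesssim\kappa N$ by~\eqref{eq:omega}. Hence $\|e'_i\|_1\lesssim\kappa N+\sqrt{\alpha N\Delta}$.

Equation~\eqref{eq:q} can be rewritten as
\[ 1-q_{i+1}=(1-c_i^-)(1-q_i)+(k+1)\lambda q_i+c_i^+ . \]
So~\eqref{eq:mean} gives $\|e_{i+1}\|_1\le\|e_i\|_1+\|e'_i\|_1+\tO(\kappa N)$. Since $\|e_0\|_1\lesssim\alpha N$ and $T\lesssim1$, we conclude that
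\[ \Delta\lesssim\kappa N+\sqrt{\alpha N\Delta},\qquad\text{and hence}\qquad\Delta\lesssim\kappa N . \]
Therefore $\|\E m_T-w\|_1\le\Delta+q_TN\lesssim\kappa N$. Deleting the singletons from $M_T$ gives the required random matching, by Lemma~\ref{lem:red}.
\end{proof}

\section{Concluding remarks}\label{sec:final}
The proof follows the suggestion in~\cite{Warnke} to find the right estimate in a deterministic model first, and to add the random error terms afterwards. Here the error $\Delta$ re-enters its own bound only through $\sqrt{\alpha N\Delta}$. This is why no Gronwall factor $e^{LT}$ appears, although the process runs for $T=\Theta(\log(1/\alpha))$ steps. The argument gives no efficient algorithm, since a trade resamples a whole matching from a conditional law.

For $k\ge5$ we do not know the optimal exponent. The value $2/(k-2)$ comes only from Theorem~\ref{thm:ent}; all other errors are $\tO(\alpha N)$. Applied to a colour of density $1/2$, that theorem shows that the edges span a subspace of $\mathbb F_2^V$ of codimension $O(\alpha^{\gamma-\eps}N)$. When $\alpha=O(1/N)$, the dual of this subspace is locally correctable with $k-1$ queries. So a better exponent in Theorem~\ref{thm:ent} would also give a better dimension bound for such codes; compare~\cite{KM,AG}.

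\appendix
\section{Appendix: proofs of the auxiliary lemmas}\label{sec:apx}

\begin{proof}[Proof of Lemma~\ref{lem:red}]
Delete the edges of weight zero and the vertices of load zero. Let $n_v:=\lfloor1/(Bw)(v)\rfloor$, and take one copy of the weighted hypergraph for each point of $\prod_v\{1,\ldots,n_v\}$. Identify two copies of $v$ if their indices differ only in coordinate $v$. Two new vertices lie in at most one common copy, so pair weights remain at most $\alpha$. All loads now lie in $(1/2,1]$, so the number of vertices is at most $2k$ times the total weight.

Next take $n$ disjoint copies of the result, where $n$ is a large multiple of $k$. Spread the missing load of each vertex uniformly over the $k$-subsets of its $n$ copies. The new pair weights are at most $(k-1)/(n-1)\le\alpha$, and the weighting is perfect. Apply the assumed bound, and restrict the random matching to a copy of the original hypergraph with the smallest error.
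\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Attach a colour to every ring. Given $S$, run time backwards from $t$, and whenever an edge meeting the current set rings, add its vertices to the set. The rings found determine $\chi_t|_S$. Each edge $e$ rings at rate at most $\lambda^{-k}w_e$. Counting chains of rings shows that the exploration from $u$ reaches $z$ with probability at most $\exp(\lambda^{-k}P)_{uz}$.

Put $\Gamma:=\exp(2\lambda^{-k}P)$. Its row sums are $\tO(1)$, and its off-diagonal entries are $\tO(\alpha)$, because $(P^n)_{uv}\le k^{n-1}\alpha$ for $n\ge1$. Independent explorations from $S$ and $S'$ meet with probability at most $\sum_{u\in S,v\in S'}\Gamma_{uv}$. Explorations from several sets can be coupled with independent ones until two of them meet. So this sum bounds the covariance of any two events determined by $\chi_t|_S$ and $\chi_t|_{S'}$, and summing rows gives (b).

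The same coupling shows that $\chi_t|_S$ is within $\tO(|S|^2\alpha)$ of the product of its marginals. Hence $y_v(t):=\Pr(\chi_t(v)=0)$ satisfies
\[ y_v'=-(1-t)^{-k}\sum_{e\ni v}w_e\prod_{u\in e}y_u+\tO(\alpha). \]
Gronwall's inequality gives $\max_v|y_v(t)-(1-t)|\lesssim\alpha$. Since colours are chosen independently, (a) follows.

For (c), write $m_e$ as a martingale plus $\int_0^t(1-t')^{-k}w_e\indic{\chi_{t'}|_e\equiv0}\,\mathrm dt'$. Part (a) gives the mean. The martingales of different edges never jump together, so they are orthogonal, and their variances are $\E m_e$. The centred integrals form an $\tO(1)w$-noise, by (b) and Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
A tuple with edges $e_1,\ldots,e_s$ has weight $\prod_j\bigl(w_{e_j}/(k-1)!\bigr)$. So tuples can be generated outwards from any position. Each new vertex equals a given vertex with probability at most $\alpha$, conditionally on the edges generated earlier. This gives (a).

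For (b), list the outer positions other than the first and the last in their order along the path. There are $k-2$ of them in each edge. Assign them alternately to $J_2,J_1,J_2,\ldots$, and put the first and last positions in $J_1$. As $s$ is odd, $|J_1|-|J_2|$ is $2$ for even $k$ and $1$ for odd $k$. Any $j<s$ consecutive edges contain at most $j(k-2)/2+1$ positions of either class. For $j=s$ the bound is larger by one.

Call an edge marked if it contains a position of $J$. Consider a maximal run of $j$ marked edges containing $n$ positions of $J$, and the weight of the ways of realizing this run alone.
\begin{itemize}
\item If each edge contains one position of $J$, the weight is at most $\alpha^{j-1}\le\kappa^{n-1}$.
\item Otherwise, start from an edge with two prescribed vertices. This bounds the weight by $\alpha^j$. Since $n-1\le j/\gamma$ for $j<s$, and $n-1\le(s+1)/\gamma$ for $j=s$, we again have $\alpha^j\le\kappa^{n-1}$.
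\end{itemize}
A stretch of unmarked edges between two runs has both end vertices given, so it contributes a factor of at most $\alpha\le\kappa$. An unmarked stretch at an end of the path contributes a factor of $1$. The product of all these factors is at most $\kappa^{|J|-1}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Take independent Poisson numbers of copies of the members of $E^+$, with means $y':=(1+2k\eta)y$. The probability that $e$ occurs exactly once and meets no other copy is at least $y'_e(1-k\eta(1+2k\eta))\ge y_e$. Thin these isolated members independently, so that $\Pr(e\in F)=y_e$.

Distinct intersecting $e,f$ have covariance $-y_ey_f$. Disjoint ones have covariance $y_ey_f(\exp(n_{ef})-1)$, where $n_{ef}\le1$ is the $y'$-weight of the members meeting both. Since $\sum_fy_fn_{ef}=O(1)$, the absolute row sums of the covariance matrix are $O(y_e)$.

The vertices of $V_j$ are hit by the Poisson copies independently, each with probability at most $r$. Adding further vertices independently gives $Z_j$.
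\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dom}]
Reveal the elements of $S$ one at a time, and let $r_v$ be the conditional probability that $v\in Y$. Decide both memberships of $v$ using one fresh uniform random variable. Then $Z$ has the required law, and $v\in Z\setminus Y$ has conditional probability
\[ (r-r_v-\lambda r)_+\le\frac{(r-r_v)_+^2}{4\lambda r}. \]
The relative entropy of a Bernoulli$(r_v)$ variable with respect to a Bernoulli$(r)$ variable is at least $(r-r_v)_+^2/(2r)$. Summing over $v$ and using the chain rule completes the proof.
\end{proof}

\end{document}
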